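# The Iteration Complexity of Sampling under $(L_0,L_1)$-Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun, Karagulyan and Richtárik brought the condition $\|\nabla^2V\|\le L_0+L_1\|\nabla V\|$ from optimization to sampling, and bounded the number of iterations of Stein Variational Gradient Descent (SVGD) under it. We determine how many iterations the best method with polynomially many particles needs to approximate $\pi\propto e^{-V}$ in KL divergence. Put $\kappa=(L_0+L_1^2d)/\alpha$. Under a log-Sobolev inequality with constant $\alpha$, the answer is $\widetilde\Theta(\kappa)$ for every $\kappa$ polynomial in the dimension $d$. For $\alpha$-strongly convex potentials it is $\widetilde\Theta(\sqrt\kappa)$ whenever $\kappa=O(d)$. When $\alpha$, $L_0$ and $L_1$ are positive constants, the two complexities are therefore $\widetilde\Theta(d)$ and $\widetilde\Theta(\sqrt d)$. Both are polylogarithmic when $L_1=0$, so the weaker condition increases the number of iterations exponentially.

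## 1 Introduction

A basic task in Bayesian computation is to sample from a density $\pi=e^{-V}/Z$ on $\mathbb R^d$, given the potential $V$ but not the constant $Z$. Most guarantees assume that $\nabla^2V$ is bounded, which excludes even $V(x)=\|x\|^4$. In optimization, a standard remedy is the $(L_0,L_1)$-smoothness of Zhang et al. [18]. It admits fast growth and still gives rates that do not depend on the dimension [16]. This paper determines what the same relaxation costs in sampling.

### 1.1 SVGD and other particle methods

SVGD [9] evaluates $\nabla V$ at $N$ particles and then moves all of them. Sun, Karagulyan and Richtárik [15] studied its population limit under $(L_0,L_1)$-smoothness, a transport inequality, and gradient growth of order $p$. They state approximation in KL divergence as the goal and prove a bound for the Stein Fisher information. Their iteration count is polynomial in $d$. It was left open whether a power of $d$ is necessary. The later finite-particle rates for discrete-time SVGD in [3, 10] assume a bounded Hessian.

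One iteration of a particle method is one round of parallel queries. For bounded Hessians, Anari, Chewi and Vuong [1] showed that $\widetilde O(L_0/\alpha)$ rounds suffice under a log-Sobolev inequality. The lower bounds on rounds that we know are $\Omega(\log d)$ at a fixed condition number [7] and $\widetilde\Omega(d)$ at exponentially small error [20]. The polynomial lower bounds in the condition number of [6, 19] count queries, so they do not limit the number of rounds when $N$ is large.

### 1.2 Contributions

**Smoothness:** The effective smoothness constant is $L_0+L_1^2d$, even for strongly convex potentials with a known minimizer. In particular, targets with
$$I\preceq\nabla^2V\preceq(2+\|\nabla V\|)I$$
need $\widetilde\Theta(\sqrt d)$ iterations. They thus need $\widetilde\Omega(\sqrt d)$ queries in total, whereas $d^{o(1)}$ queries suffice when $I\preceq\nabla^2V\preceq2I$ [13].

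**Functional inequalities:** Replacing strong convexity by a log-Sobolev inequality squares the complexity. The lower bound $\widetilde\Omega(\kappa)$ continues to hold when $\kappa$ is an arbitrarily large power of $d$. To our knowledge, this is new even for bounded Hessians.

| Paper | Smoothness | Other conditions | Iterations | Criterion |
|---|---|---|---|---|
| [15], population SVGD | $(L_0,L_1)$ | generalized $\mathrm T_p$, growth of order $p$ | $O(\lambda_{BV}^p(pd)^{p+1}/\varepsilon)$ | Stein Fisher |
| [1] | $L_1=0$ | log-Sobolev | $\widetilde O(\kappa)$ | KL |
| [7] | $L_1=0$ | strongly convex, fixed $\kappa$ | $\Omega(\log d)$ | TV |
| **This paper** | $(L_0,L_1)$ | log-Sobolev, $\kappa\le d^{O(1)}$ | $\widetilde\Theta(\kappa)$ | KL, TV |
| **This paper** | $(L_0,L_1)$ | strongly convex, $\kappa=O(d)$ | $\widetilde\Theta(\sqrt\kappa)$ | KL, TV |

*Table 1. The first row uses a different criterion from the others. Its constant $\lambda_{BV}$ comes from the transport inequality.*

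Our upper bounds adapt the Picard method of [1, 14] and use Lu's entropy estimate for underdamped Langevin dynamics [11]. The convex lower bound starts from Nemirovski's function [12], a variant of the wall of Bubeck et al. [4], and local smoothing [8]. The nonconvex one starts from chains like those of [5, 17]. The new steps are to make these constructions $(L_0,L_1)$-smooth, to nest chains so that their length can exceed the dimension, and to prove a log-Sobolev inequality for the resulting measure.

### 1.3 Paper structure

Section 2 defines the model and Section 3 states the results. Section 4 gives two examples and Section 5 lists open questions. The longer proofs are in the Appendix.

## 2 Mathematical setting of the problem

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\mathbb B(x,r)$ for a closed ball. Throughout, $d\ge2$. The letters $c$ and $C$ denote positive constants that may change between lines. We fix a smooth nondecreasing function $\Psi$ that equals $0$ on $(-\infty,3]$ and $1$ on $[4,\infty)$.

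### 2.2 The definition of a particle method

A *method with $N$ particles and $T$ iterations* chooses $N$ points in each iteration and receives the value and all existing derivatives of $V$ at those points. Its choices are arbitrary measurable functions of the earlier answers and a random seed. After $T$ iterations it outputs a point, whose law we denote by $\mu$. The methods that we construct use only values and gradients.

### 2.3 Assumptions

The parameters $\alpha>0$, $L_0\ge2\alpha$ and $L_1\ge0$ are known to the method, and
$$\kappa:=\frac{L_0+L_1^2d}{\alpha}.$$

**Assumption $(L_0,L_1)$.** The potential is $C^2$, satisfies $\nabla V(0)=0$, and obeys $\|\nabla^2V\|\le L_0+L_1\|\nabla V\|$ everywhere.

By Grönwall's inequality [15, Lemma 4], this implies
$$\|\nabla^2V(x')\|\le\big(L_0+L_1\|\nabla V(x)\|\big)e^{L_1\|x'-x\|}.\tag{1}$$

**Assumption (LS).** We have $V(0)-\inf V\le\kappa d$, and $\operatorname{Ent}_\pi(f^2)\le\frac2\alpha\int\|\nabla f\|^2d\pi$ for all smooth $f$.

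**Assumption (SC).** We have $\nabla^2V\succeq\alpha I$ everywhere.

Since $\nabla V(0)=0$, the Bakry–Émery criterion shows that (SC) implies (LS). Replacing $V(x)$ by $V(sx)$ changes $(L_0,L_1,\alpha)$ to $(s^2L_0,sL_1,s^2\alpha)$. Hence only the ratios $L_0/\alpha$ and $L_1^2/\alpha$ matter.

## 3 Main result

We begin with the upper bounds, which are proved in Appendix A.

**Theorem 1 (Upper bounds).** Let $\varepsilon\in(0,1)$. There are methods with $N\le(\kappa d/\varepsilon)^C$ particles that achieve $\mathrm{KL}(\mu\mid\pi)\le\varepsilon$ under Assumption $(L_0,L_1)$ in

- $T\le C\kappa\log^3(\kappa d/\varepsilon)$ iterations, if (LS) holds;
- $T\le C\sqrt\kappa\,\log^{5/2}(\kappa d/\varepsilon)$ iterations, if (SC) holds.

The lower bounds use the fact that a typical sample has a large gradient in high dimension. Assumption $(L_0,L_1)$ therefore allows a large Hessian where the mass lies, while forcing a small one at every critical point. The next two propositions place a hard problem in the first region and meet the constraint in the second.

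**Proposition 1.** There are absolute constants $c>0$ and $C_1\ge1$ with the following property. Let $\beta\ge C_1$ and $1\le T\le c\sqrt{d/\beta}/\log(Nd)$. For every method with $N$ particles and $T$ iterations, there is a smooth $V$ with $\nabla V(0)=0$ such that $\mathrm{TV}(\mu,\pi)\ge0.9$ and
$$\beta I\preceq\nabla^2V\preceq\big(2\beta+C_1\min\{\|\nabla V\|,d\}\big)I.$$

**Proposition 2.** Fix $q\ge1$ and let $d$ be large enough. Let $N\le\exp(d^{1/3})$, $1\le T\le d^q$ and $\ell=\log(Nd)$. For every method with $N$ particles and $T$ iterations, there is a smooth $V$ with $\nabla V(0)=0$ such that $\mathrm{TV}(\mu,\pi)\ge0.9$ and

1. $\|\nabla^2V\|\le d^{-q-1}+C\log^2d\cdot\min\{\|\nabla V\|/\sqrt d,\,1\}$;
2. $\pi$ satisfies the log-Sobolev inequality with constant $c/(T\ell)$;
3. $V(0)-\inf V\le d+CT\ell$.

The constants depend only on $q$. If $T\le cd/\ell$, the origin is the only critical point of $V$.

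The proofs are in Appendices B and C.

**Theorem 2 (Lower bounds).** In each of the following cases, every method with $N$ particles and $T\ge1$ iterations has $\mathrm{TV}(\mu,\pi)\ge0.9$, and hence $\mathrm{KL}(\mu\mid\pi)>1$, on some target satisfying Assumption $(L_0,L_1)$ and the stated condition.

- Under (SC), when $T\le c\sqrt{\min\{\kappa,d\}}/\log(Nd)$.
- Under (LS), when $T\le c_q\kappa/\log^5(Nd)$, provided that $\kappa\le d^q$, $N\le\exp(d^{1/3})$ and $d\ge d_0(q)$.

*Proof.* At least one of $L_0/\alpha$ and $L_1^2d/\alpha$ is at least $\kappa/2$. By rescaling, it suffices to find a hard potential that is admissible for both of the pairs
$$(L_0/\alpha,\;L_1^2d/\alpha)=(2,\kappa/2)\quad\text{and}\quad(\kappa/2,0).$$

Under (SC), apply Proposition 1 with $\beta=4C_1^2d/\min\{\kappa,d\}$. Its potential is admissible for $(2,C_1^2d/\beta)$ and for $(2+C_1d/\beta,0)$. This is enough, since $T\ge1$ forces $\kappa\ge8$ when $c$ is small.

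Under (LS), the potential of Proposition 2 is admissible for $(CT\ell d^{-q-1},\,CT\ell\log^4d)$ and for $(CT\ell\log^2d,\,0)$. This is enough when $c_q$ is small and $d$ is large. Moreover, $V(0)-\inf V\le d+\kappa\le\kappa d$. ∎

**Corollary 1 (Complexity).** Let $\kappa$ and $1/\varepsilon$ be polynomially bounded in $d$, and let $N$ be a sufficiently large fixed power of $d$. Up to powers of $\log d$, the optimal number of iterations is $\kappa$ under (LS). If $\kappa=O(d)$, it is $\sqrt\kappa$ under (SC).

For $(\alpha,L_0,L_1)=(1,2,1)$, these numbers are $\widetilde\Theta(d)$ and $\widetilde\Theta(\sqrt d)$, even if the origin is promised to be the global minimizer.

## 4 Examples

Finite-particle SVGD is a method in the sense of Section 2.2. One may output a random particle from the last iteration or from a random iteration, so that $\mu$ is the expected empirical measure or its time average. Theorem 2 holds for every kernel and every step-size rule. It also covers clipped, accelerated, noisy and Newton variants. The hard targets have gradients of linear growth and satisfy Talagrand's $\mathrm T_2$ inequality, which follows from the log-Sobolev inequality. They therefore meet all the assumptions that [15] places on the target.

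For a positive example, let $V(x)=f(x)+\|x\|^p/p$, where $p>2$, $\nabla f(0)=0$ and $I\preceq\nabla^2f\preceq LI$. Then
$$\|\nabla V(x)\|\ge\|x\|^{p-1},\qquad\|\nabla^2V(x)\|\le L+(p-1)\|x\|^{p-2}.$$
For all $r\ge0$ and $L_1>0$, we have $(p-1)r^{p-2}\le L_1r^{p-1}+((p-2)/L_1)^{p-2}$. Taking $L_1=(p-2)d^{-1/p}$ gives $\kappa\le L+p^2d^{1-2/p}$. Theorem 1 then reaches KL error $\varepsilon$ in $\widetilde O(\sqrt L+p\,d^{1/2-1/p})$ iterations. The exponent of $d$ stays below $1/2$ for every degree.

## 5 Conclusion and Future work

Under $(L_0,L_1)$-smoothness, the number of iterations of a particle method is governed by $L_0+L_1^2d$. Polynomially many particles, higher derivatives and strong convexity do not remove the dependence on $d$.

Several questions are not settled here. Our lower bounds do not concern the population limit or the Stein Fisher information. Under (SC), our bounds do not match when $\kappa\gg d$. Under (LS) with $\kappa\gg d$, the hard instance starts from a critical point, and knowing the global minimizer might help. Finally, our optimal methods are of Langevin type. We do not know whether some version of SVGD attains the same bounds.

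# Appendix

## A Convergence results: proof of Theorem 1

Fix $\delta\in(0,1/2)$. Put $\ell=\log(\kappa d/\delta)$ and $G=A\sqrt{d\ell}$, where $A$ is a large absolute constant. Rescale so that $L_0+L_1^2G^2=10^{-6}$. Then $\kappa\le1/\alpha\le C\kappa\ell$. With $s(x)=\max\{1,\|\nabla V(x)\|/G\}$, inequality (1) gives
$$\|\nabla^2V\|\le s(x)/100\quad\text{on }\mathbb B(x,G).\tag{2}$$

### A.1 The diffusions

Under (LS), we use
$$dX=-\nabla V(X)\,dt+\sqrt2\,dB,\qquad\gamma=1,\quad t_*=A\ell/\alpha.$$
Under (SC), we use
$$dX=P\,dt,\quad dP=-\nabla V(X)\,dt-\gamma P\,dt+\sqrt{2\gamma}\,dB,\qquad\gamma=\sqrt\alpha,\quad t_*=A\ell/\sqrt\alpha.$$
Here $X_0$ is uniform on $[-1,1]^d$ and $P_0$ is an independent standard Gaussian. Neither equation explodes, even after a bounded adapted drift is added to $-\nabla V$. This follows from the Lyapunov functions $V(X)+\|X\|^2$ and $V(X)+\|P\|^2/2$.

The log-Sobolev inequality gives $\operatorname{Cov}_\pi\preceq I/\alpha$. Since Gaussians maximize entropy for a given covariance,
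$$\log Z+\inf V\le\log Z+\mathbb E_\pi V\le\tfrac d2\log(18/\alpha).\tag{3}$$
By (2), $V(X_0)\le V(0)+d$. The initial KL divergence is therefore at most $\kappa d+d+\frac d2\log(18/\alpha)$.

The first diffusion contracts KL by the factor $e^{-2\alpha t}$ [2]. For the second, we use the following case of [11, Theorem 2.3]. If $V$ is smooth and $\alpha$-strongly convex, with bounded derivatives of every order at least two, then the KL divergence to $\pi\otimes\mathcal N(0,I)$ at time $t$ is at most $2e^{-\sqrt\alpha\,t/26}$ times its initial value.

This estimate extends to our $V$ and our initial law. Replace the convex function $F=V-\alpha\|\cdot\|^2/2$ by $\inf_y\{F(y)+j\|\cdot-y\|\}$, and mollify at scale $1/j$. The resulting potentials satisfy the hypotheses, converge to $V$ in $C^1_{\rm loc}$, and are at least $V(0)+\alpha\|x\|^2/2$. Their targets, trajectories and initial divergences converge, and KL is lower semicontinuous.

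By Pinsker's inequality, in both cases
$$\mathrm{TV}(\operatorname{Law}X_{t_*},\pi)\le\delta.\tag{4}$$

### A.2 The method

Divide time into windows. A window that starts at position $x$ has length $h=1/(2s)$, where $s=s(x)$. Measuring time and Brownian increments from its start, both diffusions take the form
$$X_u=x+\Xi_u-\int_0^u\mathsf K(u-r)\nabla V(X_r)\,dr.$$
For the first, $\mathsf K=1$ and $\Xi_u=\sqrt2B_u$. For the second, with starting velocity $p$,
$$\mathsf K(u)=\frac{1-e^{-\gamma u}}\gamma,\qquad\Xi_u=\mathsf K(u)p+\sqrt{2\gamma}\int_0^ue^{-\gamma(u-r)}B_r\,dr.$$

Let $[r]$ be $r$ rounded down to a multiple of $h/N$. Starting from $X^0\equiv x$, define
$$X^{i+1}_u=x+\Xi_u-\int_0^u\mathsf K(u-r)\nabla V(X^i_{[r]})\,dr,\qquad0\le i<J.$$
Each value of $i$ costs one iteration with $N$ particles. The simulated path is $\widehat X=X^J$. In the second case, its derivative supplies the next starting velocity.

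The path $\widehat X$ solves the diffusion equation with the additional adapted drift
$$e_u=\nabla V(\widehat X_u)-\nabla V(X^{J-1}_{[u]}).$$
Choose $J\le C\ell$ and $N\le e^{C\ell}$ so that $\eta:=5t_*G(N^{-1/4}+2^{-J})$ satisfies $\eta^2t_*/\gamma\le\delta^2$.

Run at most $5t_*$ windows. Let $U$ be uniform on $[-\delta/d,\delta/d]^d$ and independent of everything else. If time $t_*$ has been reached and $V(\widehat X_{t_*}+U)\le V(0)+7G^2t_*$, output $\widehat X_{t_*}+U$. Otherwise output $U$. This takes at most $5Jt_*+1$ iterations.

### A.3 The simulation error

Let $Y$ solve the diffusion equation with the same initial state and noise, and with additional drift $e_t\mathbf 1\{\|e_t\|\le\eta\}$. This drift is set to zero after the method stops. Girsanov's theorem bounds the KL divergence between the laws of $Y$ and $X$ by $\eta^2t_*/(4\gamma)$. Their total variation distance is thus at most $\delta$. We show that $\widehat X=Y$ with probability at least $1-C\delta$.

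By Gaussian tail bounds and dyadic chaining, with probability at least $1-\delta$,
$$\|B_t-B_{t'}\|\le\tfrac G{100}|t-t'|^{1/4}\qquad(t,t'\le t_*+1,\ |t-t'|\le1).$$
Work on this event and consider one window. In the second case, assume for now that $\|p\|\le G/50$. Then $\|\Xi_u-\Xi_{u'}\|\le\frac G{10}|u-u'|^{1/4}$.

By (2), $\|\nabla V\|\le1.01sG$ on $\mathbb B(x,G)$. Since $0\le\mathsf K\le1$, induction keeps every $X^i$ in $\mathbb B(x,0.61G)$. The Picard map contracts there by the factor $hs/100=1/200$. Consequently,
$$\|e_u\|\le sG(N^{-1/4}+2^{-J}).\tag{5}$$

*Under (LS).* The endpoint of the window is $x'=x-h\nabla V(x)+r$, where $\|r\|\le0.105G$. Writing $g=\|\nabla V(x)\|$, Taylor's formula gives
$$V(x')-V(x)\le-hg^2+0.105gG+sG^2/200.$$
The right side is at most $G^2/4$ if $s=1$, and at most $-sG^2/4$ if $s>1$. At most $2t_*+1$ windows with $s=1$ start before $t_*$. Summing over all windows that start before $t_*$ gives
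$$\sum s\le2(2t_*+1)+4\big(V(X_0)-\inf V\big)/G^2\le5t_*.$$
The budget therefore suffices, and (5) gives $\|e\|\le\eta$. Pathwise uniqueness yields $\widehat X=Y$.

*Under (SC).* Let $P$ be the velocity of $Y$ and put $H=V(Y)-V(0)+\|P\|^2/2$. Itô's formula and Young's inequality give
$$H_t\le H_0+\gamma d\,t+\frac{\eta^2t}{2\gamma}+\Big(\sqrt{2\gamma}\int_0^t\langle P,dB\rangle-\frac\gamma2\int_0^t\|P\|^2dr\Big).$$
The exponential of half the bracket is a nonnegative local martingale. With probability at least $1-\delta$, the bracket therefore never exceeds $2\log(1/\delta)$. Also $H_0\le Cd\ell$ with probability at least $1-\delta$, and $\gamma dt_*=Ad\ell$. For large $A$, these bounds give $H_t\le G^2/5000$ for all $t\le t_*$.

It follows that $\|P_t\|\le G/50$. It also follows that $s(Y_t)=1$: otherwise, by (2), a downhill step of length $G$ would reduce $V$ by more than $G^2/2$, taking it below $V(0)=\inf V$. Induction over the windows, using (5), again gives $\widehat X=Y$.

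In both cases the final test is passed. Indeed, the last window starts at a point $x$ with $V(x)\le V(0)+G^2t_*$ and $s(x)\le5t_*$, and the candidate output lies in $\mathbb B(x,G)$.

### A.4 From total variation to KL

For a smooth compactly supported $0\le\chi\le1$, put $g^2=\int\chi^2\|\nabla V\|^2d\pi$. Integration by parts gives
$$g^2\le L_0d+(L_1d+2\|\nabla\chi\|_\infty)g.$$
Letting $\chi\uparrow1$ with $\|\nabla\chi\|_\infty\to0$, we get $\mathbb E_\pi\|\nabla V\|\le\sqrt{L_0d}+L_1d\le\sqrt d$. Translation by $U$ therefore changes $\pi$ by at most $\|U\|\sqrt d\le\delta$ in total variation. Together with (4), this proves $\mathrm{TV}(\mu,\pi)\le C\delta$.

The density of $\mu$ is at most $2(d/2\delta)^d$ and is supported where $V\le V(0)+7G^2t_*$. By (3), $\mu/\pi\le M$ with $\log M\le C\kappa d\ell^3$. Since $t\log t\le(1+\log M)(t-1)_+$ on $[0,M]$,
$$\mathrm{KL}(\mu\mid\pi)\le C\delta\kappa d\ell^3.$$
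Take $\delta=(\varepsilon/\kappa d)^C$. The bounds $t_*\le C\kappa\ell^2$ under (LS) and $t_*\le C\sqrt\kappa\,\ell^{3/2}$ under (SC) give the stated iteration counts. ∎

## B Complexity results: strongly convex targets

### B.1 Revealing one vector per iteration

Both lower bounds use the following standard argument [4, 5, 12].

**Lemma 1.** Let $V$ be determined by random vectors $v_1,\dots,v_M$, and let $T<M$. Suppose that for each $t\le T$ certain points are called *$t$-blind*, and that the following hold.

1. Given $v_1,\dots,v_t$, each fixed point fails to be $t$-blind with probability at most $\delta$.
2. Near every $t$-blind point, $V$ equals a smooth function $V_t$ determined by $v_1,\dots,v_{t+1}$.

Then the output of any method with $N$ particles and $T$ iterations is $T$-blind with probability at least $1-(NT+1)\delta$.

*Proof.* Fix the seed and answer iteration $t+1$ using $V_t$. In this simulated run, the queries of iteration $t+1$ depend only on $v_1,\dots,v_t$, and the output depends only on $v_1,\dots,v_T$. By a union bound, all these points are blind at their respective stages with the stated probability. On that event, the simulated and true runs coincide. ∎

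We also use that a uniform unit vector $v\in\mathbb R^n$ satisfies
$$\mathbb P\big(|\langle v,w\rangle|>r\|w\|\big)\le2e^{-nr^2/2}.\tag{6}$$

### B.2 Proof of Proposition 1

Put $M=4(T+1)$, $\theta=1/(8M)$ and $n=\lceil CM^2\log(Nd)\rceil$. For small $c$, the dimension $d$ is large and $D:=d-n\ge d/2$. Let $v_1,\dots,v_M$ be a uniformly random orthonormal frame in $\mathbb R^n$, and write $\xi_j=\langle v_j,\xi\rangle$.

**Step 1: a hard function with a rounded wall.** Define
$$h(\xi)=\max\big\{\langle p,\xi\rangle-\tfrac12\|p\|^2:\ \|p\|\le1,\ \langle v_j,p\rangle\le\theta\text{ for all }j\big\},$$
$$\mathcal N(\xi)=\max_j\,(1-j/M-\xi_j)_+,\qquad g(\xi)=2h(\xi)+\sqrt{1+\|\xi\|^2/M}-2,$$
and $s_0=\max\{\mathcal N,g\}$.

The function $h$ is nonnegative and convex. Its gradient is the projection onto the constraint set, so both $h$ and $\nabla h$ are $1$-Lipschitz. Hence $s_0$ is convex and $3$-Lipschitz, and $\nabla g$ is $3$-Lipschitz. Taking $p=-v_j$ gives $\mathcal N\le h+3/2\le g/2+2$. Thus
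$$s_0=g\quad\text{wherever }s_0>4.\tag{7}$$
We have $s_0(0)\le1$. At $\xi^*=\sum_jv_j$ we have $h\le M\theta=1/8$, so $s_0(\xi^*)=0$.

Let $\lambda=\theta/20$. Take the Moreau envelope $\min_\zeta\{s_0(\zeta)+\|\zeta-\xi\|^2/(2\lambda)\}$ and convolve it with a smooth probability density supported in $\mathbb B(0,\lambda)$. Call the result $s$. It is smooth, nonnegative, convex and $3$-Lipschitz, and
$$|s-s_0|\le8\lambda,\qquad\|\nabla^2s\|\le1/\lambda.$$
Near $\xi$, it depends only on the restriction of $s_0$ to $\mathbb B(\xi,5\lambda)$.

Suppose that $s(\xi)\ge5$. By (7), $s$ is locally the smoothing of $g$, so $\|\nabla^2s(\xi)\|\le3$. Convexity gives $\|\nabla s(\xi)\|\,\|\xi\|\ge s(\xi)-2$, while the definition of $g$ gives $\|\xi\|\le\sqrt M(s(\xi)+3)$.

The function $S(x)=s(x/\sqrt M)$ therefore satisfies
$$\begin{aligned}&\|\nabla S\|\le3/\sqrt M,&&\|\nabla^2S\|\le160&&\text{everywhere},\\&\|\nabla S\|\ge3/(8M),&&\|\nabla^2S\|\le3/M&&\text{where }S\ge5.\end{aligned}\tag{8}$$
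The point $x^*=\sqrt M\xi^*$ has $\|x^*\|=M$ and $S(x^*)\le1/160$.

**Step 2: the potential.** Let $\Phi$ vanish on $(-\infty,0]$ and have derivative
$$\Phi'(t)=\Psi(t+3)\,\frac{d\,e^t}{d+e^t}.$$
Then $0\le\Phi'\le d$ and $0\le\Phi''\le C+\Phi'$. Moreover, $\Phi'(t)\ge d/2$ for $t\ge\log d$. For $z=(x,y)\in\mathbb R^n\times\mathbb R^D$, put $\langle y\rangle=\sqrt{1+\|y\|^2}$ and
$$f(z)=\Phi\big(\langle y\rangle+S(x)-7\big)+M\Phi\big(S(x)-5\big),\qquad V=f+\tfrac\beta2\|z\|^2.$$
The function $f$ is convex and vanishes near $0$. Thus $\nabla V(0)=0$ and $\langle\nabla f,z\rangle\ge0$, which gives $\|\nabla V\|\ge\|\nabla f\|$.

Let $\Phi_1'$ and $\Phi_2'$ be the values of $\Phi'$ at the two arguments above. By (8),
$$\|\nabla^2f\|\le C(1+\Phi_1'+\Phi_2'),\qquad\|\nabla_xf\|=(\Phi_1'+M\Phi_2')\|\nabla S\|\ge\tfrac38\Phi_2'.$$
If $\langle y\rangle\ge2$, then $\|\nabla_yf\|\ge\frac{\sqrt3}2\Phi_1'$. Otherwise $\Phi_1'\le\Phi_2'$. In both cases, $\|\nabla^2f\|\le C_1(1+\min\{\|\nabla V\|,d\})$. This proves the Hessian bounds.

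**Step 3: the target has small $S$.** The marginal of $x$ has potential
$$U(x)=\tfrac\beta2\|x\|^2+M\Phi(S(x)-5)+F(S(x)),$$
where
$$F(\sigma)=-\log\int e^{-\beta\|y\|^2/2-\Phi(\langle y\rangle+\sigma-7)}dy.$$
The function $F$ is nondecreasing, and it is convex by Prékopa's theorem. Hence $U$ is convex.

Fix $\sigma\ge0$ and take expectations under the normalized integrand above, so that $F'(\sigma)=\mathbb E\Phi'$. Integration by parts against the fields $y$ and $y/\langle y\rangle$ gives
$$\beta\,\mathbb E\|y\|^2\le D,\qquad\mathbb E\frac{D-1}{\langle y\rangle}\le\beta\,\mathbb E\|y\|+\mathbb E\Phi'.$$
Put $r=7+\log d$. Since $\Phi'\ge d/2$ when $\langle y\rangle\ge r$, we have $(D-1)/\langle y\rangle\ge(D-1)/r-\Phi'$ pointwise. It follows that
$$2F'(\sigma)\ge\frac{D-1}r-\sqrt{\beta d}\ge\frac d{C\log d}.$$
The last inequality uses $\sqrt{\beta d}\le cd/\log d$, which follows from $T\ge1$.

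Now take expectations under $\pi$. Convexity and integration by parts give
$$\mathbb EU-U(x^*)\le\mathbb E\langle\nabla U(x),x-x^*\rangle=n.$$
Using the tangent to $F$ at $S(x^*)$, we obtain
$$\mathbb ES\le S(x^*)+\frac{C(n+\beta M^2)\log d}d\le\frac1{100}$$
for small $c$. Therefore $\pi(S\ge1/2)\le1/50$.

**Step 4: the output has large $S$.** Put $\xi=x/\sqrt M$, and let $w$ be its projection onto $\{v_1,\dots,v_t\}^\perp$. Call $(x,y)$ $t$-blind if $|\xi_j|\le\theta\|w\|/2$ for all $j>t$. By (6) and the choice of $n$, the first hypothesis of Lemma 1 holds with $(NT+1)\delta\le1/100$.

For a blind point, every $\xi'\in\mathbb B(\xi,5\lambda)$, with projection $w'$, satisfies
$$|\xi_j'|\le\theta\max\{1,\|w'\|\}\qquad(j>t).\tag{9}$$
Drop the constraints with $j>t$ from the definition of $h(\xi')$. By the optimality conditions, the new maximizer has component $w'/\tau$ orthogonal to $v_1,\dots,v_t$, for some $\tau\ge\max\{1,\|w'\|\}$. By (9), it satisfies the dropped constraints. Thus $h(\xi')$ is unchanged.

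There are now two cases.

- If $\|w'\|>3$, then $w'/\|w'\|$ is feasible by (9). Hence $h(\xi')>5/2$, and $s_0(\xi')=g(\xi')>4$.
- If $\|w'\|\le3$, then $|\xi_j'|\le3\theta$ for $j>t$. Since $6\theta<1/M$, piece $t+1$ of $\mathcal N$ dominates all later pieces.

In both cases, $s_0(\xi')$ is unchanged when we keep only the first $t$ constraints and the first $t+1$ pieces. Since the smoothing is local, this proves the second hypothesis of Lemma 1.

The same two cases show that a $T$-blind point has
$$S\ge1-(T+1)/M-3\theta-8\lambda\ge1/2.$$
By Lemma 1, some frame has $\mu(S\ge1/2)\ge0.99$. Step 3 completes the proof. ∎

## C Complexity results: log-Sobolev targets

This section proves Proposition 2. Constants may depend on $q$, and $d$ is large.

A chain of orthogonal hidden vectors has at most $d$ links. To go further, we nest chains like the digits of a counter. Each link of a coarse chain is opened by completing its own finer chain. All the finer chains reuse one block of coordinates, with independent hidden vectors.

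### C.1 Nested chains

Fix a smooth function $\Theta\ge0$ whose derivative is nonnegative, compactly supported, and at least $4$ on $[-1,3]$. Put $b=6+5\|\Psi'\|_\infty(1+\|\Theta\|_\infty)$. Fix also a smooth function $\Lambda$ with the following properties.

- It vanishes on $(-\infty,1]$, and $\Lambda'$ is nonnegative and compactly supported.
- The derivative $\Lambda'$ equals $b$ on $[2,b+1]$ and is nonincreasing on $[2,\infty)$.
- In $[1,2]$, the only solution of $\Lambda'(t)=t$ is $3/2$, and $\Lambda'(t)=2t-3/2$ near that point.

The function $\Pi(t)=t^2/2-\Lambda(t)$ has exactly three critical points, namely $0$, $3/2$ and $b$. Near them, $\Pi''$ equals $1$, $-1$ and $1$, respectively.

Choose large constants $A,A'$ and then small constants $c_0,c_1$, in that order. Let $n=\lfloor c_0d\rfloor$, and let $K$ be the largest power of $4$ not exceeding $c_1n/\ell$. Define
$$a_1=\sqrt{n/K},\qquad a_{i+1}=A\sqrt K\,a_i,\qquad R_i=A'\sqrt K\,a_i.$$
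Write the power of $4$ in $(T,4T]$ as $k_*K^{m-1}$, where $4\le k_*\le K$. Since $K\ge\sqrt d$, we have $m\le2q+2$. Split $z\in\mathbb R^d$ into blocks $x^{(1)},\dots,x^{(m)}\in\mathbb R^n$ and $y\in\mathbb R^D$, where $D\ge d/2$.

Let $k\le K$ be a power of $4$. A *chain of level $i$ and length $k$* is a pair $(u,\phi)$ of functions of $x=x^{(i)}$ and $\xi=(x^{(1)},\dots,x^{(i-1)})$. It has $\bar k=k+\log_4k$ links, with orthonormal vectors $v_j\in\mathbb R^n$. Put
$$\sigma_j=2^{(j-k)_+}a_i,\qquad t_j=\langle v_j,x\rangle/\sigma_j,\qquad\rho=\sigma_{\bar k}=\sqrt k\,a_i.$$
If $i\ge2$ and $j\le k$, link $j$ carries a chain $(u_j,\phi_j)$ of level $i-1$ and length $K$. Otherwise, set $(u_j,\phi_j)=(0,1)$. Define
$$\omega_j=\begin{cases}(1-\Psi(t_j))\prod_{r<j}\Psi(t_r),&j\le k,\\(1-\Psi(t_j))\Psi(t_{j-1}),&j>k,\end{cases}\qquad\chi=1-\Psi(\|x\|/R_i),$$
and
$$u=\chi\sum_{j\le\bar k}\Big(\omega_j\big[u_j(\xi)-\sigma_j^2\phi_j(\xi)\Theta(t_j)\big]-\sigma_j^2\Lambda(t_j)\Big),\qquad\phi=\chi\,\Psi(t_{\bar k}).\tag{10}$$

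The function $\phi$ signals that the chain is complete. The last $\log_4k$ links amplify this signal to the scale $\rho$, so that it can drive a link of the next level without creating a large Hessian.

The *top chain* has level $m$ and length $k_*$. Its scale $\rho_*$ satisfies
$$\rho_*^2=k_*(A^2K)^{m-1}n/K\le CT\ell.\tag{11}$$
All frames are independent and uniformly random. We use two variants of (10). The function $u^\circ$ is obtained by replacing every chain of level $1$ by $(0,0)$. The function $\bar u$ is obtained by replacing every cutoff $\chi$ by $1$.

**Lemma 2.** The following bounds hold. Parts (a), (b) and (d) also hold for both variants.

(a) Every chain satisfies $|u|\le C\rho^2$, $\|\nabla u\|\le C\rho$ and $\|\nabla^2u\|\le C$.

(b) The top chain satisfies $\|\nabla_{x^{(i)}}u\|\le R_i/4$ for every $i$.

(c) We have $|u-u^\circ|\le(1+\|\Theta\|_\infty)A^2n$ and $\|\nabla(u-u^\circ)\|\le C\sqrt n$.

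(d) Let $\lambda\ge0$. Where $\chi=1$, the derivative of $\frac12\|x\|^2+u-\lambda\phi$ along $v_j$ is at most $-\sigma_j$ if $2\le t_j\le5$. The same holds if $t_j\le3$ and $\omega_j=\phi_j=1$.

*Proof.* We first show that $F(t)=\sum_{j\le k}\omega_j(t)c_j$ has bounded gradient and Hessian, uniformly in $k$ and in constants $|c_j|\le1$. The function $F$ is multilinear in $p_j=\Psi(t_j)$. For $j<j'$,
$$|\partial_{p_j}F|\le2\prod_{r<j}p_r,\qquad|\partial_{p_j}\partial_{p_{j'}}F|\le2\prod_{r<j',\,r\ne j}p_r.$$
Since $1-\Psi$ is nonnegative with bounded second derivative, $\Psi'^2\le C(1-\Psi)$. The squared norm of the gradient and the sum of the squared off-diagonal Hessian entries are therefore bounded by constant multiples of
$$\sum_j(1-p_j)\prod_{r<j}p_r\qquad\text{and}\qquad\sum_{j<j'}(1-p_j)(1-p_{j'})\prod_{r<j',\,r\ne j}p_r.$$
These are the probabilities of at least one and at least two failures in independent trials, so both are at most $1$. The diagonal Hessian entries are bounded directly.

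For functions $c_j$, the product rule now gives
$$\begin{aligned}\Big\|\nabla\sum_{j\le k}\omega_jc_j\Big\|&\le C\max_j\Big(\frac{|c_j|}{a_i}+\|\nabla c_j\|\Big),\\\Big\|\nabla^2\sum_{j\le k}\omega_jc_j\Big\|&\le C\max_j\Big(\frac{|c_j|}{a_i^2}+\frac{\|\nabla c_j\|}{a_i}+\|\nabla^2c_j\|\Big).\end{aligned}\tag{12}$$

Let $c_j$ be the square bracket in (10). We have $\sum_j\sigma_j^2\le3\rho^2$. Choose $A^2\ge3(1+\|\Theta\|_\infty+\|\Lambda\|_\infty)$. Induction on the level gives $|u|\le A^2\rho^2\le a_{i+1}^2$ and
$$|c_j|\le(1+\|\Theta\|_\infty)\sigma_j^2.\tag{13}$$
Also $\|\nabla\phi\|\le C/\rho$ and $\|\nabla^2\phi\|\le C/\rho^2$.

For (a), the induction hypothesis gives $\|\nabla c_j\|\le Ca_i$ and $\|\nabla^2c_j\|\le C$ when $j\le k$, so (12) controls these terms. The remaining terms have derivatives at most $C\sigma_j$ along $v_j$, and a tridiagonal Hessian with bounded entries. Multiplication by $\chi$ preserves the bounds because $R_i\ge\rho$.

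For (d), observe that
$$\sum_r\sigma_r^2\,|\partial_{t_j}\omega_r|\le5\|\Psi'\|_\infty\sigma_j^2.\tag{14}$$
The terms containing $\Theta'$ or $\lambda$ have a nonpositive sign. For $t_j\in[2,5]$, (13) and (14) therefore bound the derivative by $\sigma_j(t_j-b+(b-6))\le-\sigma_j$. In the second case $\Psi'(t_j)=0$, and the derivative is at most $\sigma_j(t_j-\Theta'(t_j))\le-\sigma_j$.

For (b), (13) and (14) give $\|\nabla_xu\|\le C\rho$ with $C$ independent of $A'$. By (10), the gradient of the top chain in block $i$ is a combination of vectors $\nabla_xu'-\lambda\nabla\phi'$ with nonnegative weights of sum at most $1$. Here $(u',\phi')$ has level $i$ and $0\le\lambda\le Ca_{i+1}^2$. Its norm is at most $CA^2\sqrt K\,a_i$, which is at most $R_i/4$ for large $A'$.

For (c), the claim at levels $1$ and $2$ follows from the bounds above, since $a_2^2=A^2n$. At higher levels, $u-u^\circ=\chi\sum_{j\le k}\omega_j(u_j-u_j^\circ)$, and we apply (12). ∎

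### C.2 Flattening the critical points

Using the top chain, define
$$W(z)=\tfrac12\|z\|^2+u^\circ+\Psi\big(10\|y\|/\sqrt D\big)(u-u^\circ).$$
For small $c_0$, Lemma 2 gives $\|\nabla^2W\|\le C$ and the radial bounds
$$0.9\|y\|\le\partial_{\|y\|}W\le1.1\|y\|,\qquad\partial_{\|x^{(i)}\|}W\ge\|x^{(i)}\|-R_i/4.\tag{15}$$
Put $\tau=\sqrt d/\log d$.

**Lemma 3.** Near any point where $\|\nabla W\|\le\tau$, the function $W$ is a quadratic polynomial whose Hessian $H$ satisfies $H^2=I$.

*Proof.* By (15), near such a point $W=\frac12\|z\|^2+u^\circ$ and all cutoffs equal $1$. This proves the claim if $m=1$.

Otherwise, start at the top chain. Since $\tau<a_2$, Lemma 2(d) excludes $t_j\in[2,5]$. Hence $\phi$ and all the $\omega_j$ are locally constant, with values in $\{0,1\}$. At most one subchain has nonzero weight. If it has level at least $2$, repeat the argument for it, using Lemma 2(d) with $\lambda=\sigma_j^2\Theta(t_j)$.

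The second case of Lemma 2(d) excludes $\omega_j=\phi_j=1$ for every link of the chains visited. All terms containing $\Theta$ thus vanish locally, and
$$W=\tfrac12\|z_\perp\|^2+\sum\sigma_j^2\,\Pi(t_j).$$
The sum runs over those links, and $z_\perp$ is the component orthogonal to their vectors. Finally, $|\Pi'(t_j)|\le\tau/a_2=o(1)$. Each $t_j$ therefore lies in an interval where $\Pi''=\pm1$. ∎

Let $\Gamma=(q+1)\log d$ and $\zeta(r)=\exp\{-\Gamma(1-\Psi(4r/\tau))\}$. The hard potential is
$$V=W-\tfrac12\big(1-\zeta(\|\nabla W\|)\big)\,\langle\nabla W,\nabla^2W\,\nabla W\rangle.\tag{16}$$
It is smooth and is determined locally by $W$. Where $\|\nabla W\|>\tau$, it equals $W$, so $\|\nabla^2V\|\le C\le C\|\nabla V\|/\tau$.

Elsewhere, Lemma 3 gives translated coordinates $w$ in which
$$V=\text{const}+\zeta(\|w\|)Q(w),\qquad Q(w)=\tfrac12\langle w,Hw\rangle,\qquad\|w\|=\|\nabla W\|.$$
The two terms of the gradient cannot cancel, because
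$$\|\nabla V\|^2=\zeta^2\|w\|^2+\zeta'^2Q^2+4\zeta\zeta'Q^2/\|w\|.$$
For $\|w\|\le3\tau/4$, the Hessian has norm $d^{-q-1}$. For $3\tau/4\le\|w\|\le\tau$, we use $0\le\zeta'\le C\Gamma\zeta/\tau$ and $|\zeta''|\le C\Gamma(\zeta'/\tau+\zeta/\tau^2)$ to obtain
$$\|\nabla^2V\|\le C\Gamma\big(\zeta+\zeta'|Q|/\tau\big)\le C\min\{\Gamma\|\nabla V\|/\tau,\ \Gamma^2\}.$$
This proves item 1 of Proposition 2. In the modified region we also have
$$\|y\|\le2\tau,\qquad|V-W|\le\tau^2,\qquad\|\nabla V\|\le C\sqrt d.\tag{17}$$

Since $u^\circ$ vanishes near the origin, $V(0)=0$ and $\nabla V(0)=0$. Item 3 follows from Lemma 2(a), (11) and (17). If $T<K$, then $m=1$ and $u^\circ=0$, so the origin is the only critical point.

### C.3 The log-Sobolev inequality

It suffices to consider bounded smooth test functions with bounded gradient.

**Lemma 4.** Let $p$ be a density on an interval, with $(\log p)'\ge a>0$ on $(r_0,r_2]$. We allow $r_0=-\infty$. For $r_0<r_1<r_2$,
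$$\int_{r_0}^{r_1}f^2p\le\frac4{a^2}\int f'^2p+e^{-a(r_2-r_1)/2}\int f^2p.$$

*Proof.* On $(r_0,r_2]$ we have $(f^2p)'\ge\frac a2f^2p-\frac2af'^2p$. Integrating shows that
$$F(r)=\int_{r_0}^rf^2p-\frac4{a^2}\int f'^2p$$
satisfies $F'\ge aF/2$. Hence $F(r_1)\le e^{-a(r_2-r_1)/2}F(r_2)$. ∎

**Step 1: a Poincaré inequality without cutoffs.** For a chain of level $i$ without cutoffs, let
$$\mathcal G=\{t_j\ge4\text{ for all }j\},\qquad\nu_\lambda\propto\exp\big(-\tfrac12\|(x,\xi)\|^2-\bar u+\lambda\phi\big).$$
We claim that for every $\lambda\ge0$,
$$\int_{\mathcal G^c}f^2d\nu_\lambda\le\int\|\nabla f\|^2d\nu_\lambda+4iKe^{-a_1^2/2}\int f^2d\nu_\lambda.\tag{18}$$
At a point of $\mathcal G^c$, let $j$ be the first index with $t_j<4$. One of three cases occurs.

1. We have $3<t_j<4$.
2. We have $t_j\le3$ and $\phi_j(\xi)=1$.
3. We have $t_j\le3$, link $j$ carries a subchain, and $\xi$ lies outside the set $\mathcal G$ of that subchain.

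In the first two cases, apply Lemma 4 along lines parallel to $v_j$, with $a=\sigma_j$, $r_1=4\sigma_j$ and $r_2=5\sigma_j$. Take $r_0=3\sigma_j$ in the first case and $r_0=-\infty$ in the second. Lemma 2(d) supplies the hypothesis. There are at most $2K$ links and their vectors are orthogonal, so these cases contribute at most
$$\frac8{a_1^2}\int\|\nabla_xf\|^2d\nu_\lambda+4Ke^{-a_1^2/2}\int f^2d\nu_\lambda.$$

In the third case, the conditional law of $\xi$ given $x$ is the measure $\nu_{\lambda'}$ of the subchain, where $\lambda'=\sigma_j^2\Theta(t_j)\ge0$. The relevant sets of $x$ are disjoint for different $j$. The induction hypothesis, which involves only $\nabla_\xi f$, now proves (18), since $a_1^2\ge8$.

Let $\nu\propto\exp(-\frac12\|z\|^2-\bar u)$ on $\mathbb R^d$, using the top chain. As $a_1^2\ge\ell/c_1$, the last coefficient in (18) is $o(1)$. In particular, $\nu(\mathcal G^c)=o(1)$.

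On the convex set $\mathcal G$, the function $\bar u=-\sum_j\sigma_j^2\Lambda(t_j)$ is convex. By the Brascamp–Lieb inequality, $\nu(\cdot\mid\mathcal G)$ has Poincaré constant at most $1$. Subtract from $f$ its conditional mean on $\mathcal G$ and add (18). This gives
$$\operatorname{Var}_\nu f\le4\int\|\nabla f\|^2d\nu.\tag{19}$$

**Step 2: restoring the cutoffs.** Let
$$\mathcal O=\{\|y\|\le0.6\sqrt D\}\cup\bigcup_i\{\|x^{(i)}\|\ge2R_i\}.$$
In polar coordinates, the conditional density of $r=\|y\|$ under $\pi$ has logarithmic derivative $(D-1)/r-\partial_rV$. By (15) and (17), this is at least $0.3\sqrt D$ for $r\le0.8\sqrt D$.

For $r=\|x^{(i)}\|\ge R_i$, (15) shows that $V=W$. The corresponding logarithmic derivative is at most $n/R_i-3R_i/4\le-R_i/2$. Lemma 4 and its reflection therefore give
$$\int_{\mathcal O}f^2d\pi\le\frac Cd\int\|\nabla f\|^2d\pi+e^{-cd}\int f^2d\pi.\tag{20}$$
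The same argument applies to $\nu$.

Choose a smooth cutoff $0\le\chi_0\le1$ that equals $1$ outside $\mathcal O$, has gradient at most $C/\sqrt d$, and is supported where $\|y\|\ge\sqrt D/2$ and $\|x^{(i)}\|\le3R_i$ for all $i$. On this support, $\pi$ and $\nu$ are proportional.

Shift $f$ by a constant so that $\int\chi_0f\,d\nu=0$. Then (19) gives
$$\int\chi_0^2f^2d\pi\le8\int\|\nabla f\|^2d\pi+\frac Cd\int f^2d\pi.$$
Adding (20) and absorbing the small terms, we obtain
$$\operatorname{Var}_\pi f\le C\int\|\nabla f\|^2d\pi.\tag{21}$$

Taking $f=1$ in (20) shows that $\pi(\mathcal O)$ and $\nu(\mathcal O)$ are $o(1)$. Since the two measures are proportional outside $\mathcal O$,
$$\pi(\mathcal G\setminus\mathcal O)=1-o(1).\tag{22}$$

**Step 3: entropy.** Put $E=V-\frac12\|z\|^2$, and let $\gamma_d$ be the standard Gaussian measure. Lemma 2 and (17) give
$$|E|\le C\rho_*^2+\tau^2\mathbf 1\{\|y\|\le\sqrt D/2\},\qquad\|\nabla E\|^2\le C\rho_*^2+Cd\,\mathbf 1_{\mathcal O}.$$
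We have $\gamma_d(\|y\|\le\sqrt D/2)\le e^{-cd}$ and $\tau^2=o(d)$. Hence $Z_E=\int e^{-E}d\gamma_d$ satisfies $\log Z_E\le C\rho_*^2$.

Suppose that $\int f^2d\pi=1$. The Gaussian log-Sobolev inequality, applied to $fe^{-E/2}Z_E^{-1/2}$, gives
$$\operatorname{Ent}_\pi(f^2)\le4\int\|\nabla f\|^2d\pi+\int\big(\|\nabla E\|^2+E\big)f^2d\pi+\log Z_E.$$
By (20) and homogeneity, every $f$ satisfies
$$\operatorname{Ent}_\pi(f^2)\le C\int\|\nabla f\|^2d\pi+C\rho_*^2\int f^2d\pi.$$
Rothaus's lemma [2, Section 5.1] states that
$$\operatorname{Ent}_\pi(f^2)\le\operatorname{Ent}_\pi\big((f-\mathbb E_\pi f)^2\big)+2\operatorname{Var}_\pi f.$$
Together with (21), it yields $\operatorname{Ent}_\pi(f^2)\le C\rho_*^2\int\|\nabla f\|^2d\pi$. By (11), this proves item 2.

### C.4 The number of iterations

List all hidden vectors recursively. For each link in order, first list the vectors of its subchain, if it has one, and then its own vector. The list has more than $T$ entries and at most $d^{m+1}$. Its last entry is the last vector of the top chain.

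Call $z$ $t$-blind if every vector $v$ after position $t$, of level $i$, satisfies
$$\|x^{(i)}\|>4R_i\qquad\text{or}\qquad\langle v,x^{(i)}\rangle<a_i.$$
Given the first $t$ entries, each later vector is uniform on the unit sphere of a subspace of dimension at least $n-2K$. By (6), the first hypothesis of Lemma 1 holds with
$$\delta=2d^{m+1}\exp\Big(-\frac{n-2K}{32A'^2K}\Big).$$
For small $c_1$, we have $(NT+1)\delta\le1/100$.

Let $V_t$ be given by the same formulas as $V$, with all vectors after position $t+1$ replaced by zero. Consider a $t$-blind point and a chain whose list contains entry $t+1$. We show by induction on the level that, near this point, the replacement leaves $u$ unchanged, and that $\phi=0$ both before and after it.

If $\|x\|>4R_i$, both functions vanish. Otherwise, let $j$ be the link whose list contains entry $t+1$. Then $t_r<1$ for all $r\ge j$, before and after the replacement. Hence $\phi=0$, $\Psi(t_r)=\Lambda(t_r)=0$ for $r\ge j$, and $\omega_r=0$ for $r>j$. Only the $j$th square bracket in (10) can still involve a replaced vector.

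If entry $t+1$ is $v_j$, that bracket involves none. Otherwise, the induction hypothesis shows that $\phi_j=0$ and that $u_j$ is unchanged. This completes the induction.

The same argument applies to $u^\circ$. Since (16) is local, $V=V_t$ near every $t$-blind point, which is the second hypothesis of Lemma 1.

A $T$-blind point lies outside $\mathcal G\setminus\mathcal O$, by the condition on the last vector in the list. Lemma 1 therefore gives frames for which $\mu(\mathcal G\setminus\mathcal O)\le1/100$. By (22), $\mathrm{TV}(\mu,\pi)\ge0.9$. This completes the proof of Proposition 2. ∎
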